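\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Decentralized Sequential Composite Hypothesis Test with Finite-State One-Bit Sensors:\\ Optimality and the Cost of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sequential test of two composite hypotheses by a fusion center that receives single bits from several sensors. Li, Li, Wang and Liu proved that level-triggered sampling attains the centralized expected sample size to first order. Their sensors are identically distributed, follow a smooth parametric model and store real numbers. We reach the same conclusion with finite-state sensors that transmit at fixed times, for non-identical sensors and arbitrary disjoint weakly compact hypotheses. We then determine the order of the remainder for nondegenerate problems in $d$-dimensional exponential families. With error probabilities $e^{-A}$, $S$ states per sensor and any fixed communication period, the smallest worst-case excess over the centralized expected sample size is of order $AS^{-2/d}$. This holds up to an additive $O(\sqrt A)$, which improves to $O(\log A)$ for convex hypotheses. The upper bound is attained by a sigma-delta modulator with a nonuniform register. The lower bound covers every finite-state protocol without feedback, including those that use a free clock, signal by timing, or learn the unknown parameter. Thus, above the additive term, an excess of $\eta$ samples requires $\frac d2\log_2(A/\eta)+O(1)$ bits of sensor memory, and this many suffice.
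\end{abstract}

\section{Introduction}
A sequential test with error probabilities $e^{-A}$ needs about $A/D$ samples on average, where $D$ is the smallest Kullback-Leibler (KL) divergence from the true distribution to the opposite hypothesis \cite{Wald47}. For separated parametric families, this rate is attained by the generalized sequential probability ratio test (GSPRT) \cite{XLi14}. More recently, \cite{Ram26} showed that evidence can be accumulated at the same rate against any weakly compact null hypothesis.

In a sensor network, the fusion center sees only what the sensors transmit, and the sensors can transmit only what they have retained. Accordingly, \cite{Veeravalli93} classified decentralized sequential tests by their use of local memory and feedback. For simple hypotheses, \cite{Mei08} showed that sensors with full memory attain the centralized first-order performance, whereas sensors without access to past samples are limited by the divergences of quantized samples. Level-triggered sampling (LTS), in which each sensor repeats a local sequential test and reports the outcome, was proposed in \cite{Hussain94}. Its optimality was studied in \cite{Fellouris11,Yilmaz12} for simple hypotheses and in \cite{Fellouris13} for a signal present at an unknown subset of the sensors.

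The work closest to ours is that of Li, Li, Wang and Liu \cite{LLWL}, who treated composite hypotheses with limited local memory and no feedback. Their main result is that the LTS-based GSPRT is first-order optimal when the local thresholds tend to infinity more slowly than the global ones. They also showed that thresholding each block of $T_0$ samples to one bit is strictly suboptimal. Memory is limited there in the sense that it is erased after each message. Between messages, a sensor holds real-valued statistics, and in general all samples of the current block. The remainder in the expected sample size is shown to be $o(A)$. This leaves open how much memory optimality requires and how the remainder depends on it.

Two other lines of work bear on these questions. In finite-memory testing \cite{Hellman70,Berg23,Managoli26}, the automaton itself makes the decision, and its size limits the error probability. Here the automaton is only a relay, and its size limits the speed. High-rate quantization theory \cite{Gupta03,Villard11} computes a divergence loss of order $K^{-2/d}$ for memoryless quantizers with $K$ small cells in $\mathbb{R}^d$. That computation gives no lower bound in our setting. Under simple hypotheses one can quantize the scalar likelihood ratio instead, and a sensor with memory could first learn the unknown parameter and then do the same.

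In this work, we propose a GSPRT driven by finite-state sensors that send one bit every $T_0$ samples, and we strengthen the result of \cite{LLWL} in two ways. First, asymptotic optimality holds for non-identical sensors and all disjoint weakly compact hypotheses (Theorem~\ref{thm:general}). The period may be any $T_0=o(A)$, and for bounded $T_0$ the number of states $S$ may grow arbitrarily slowly. Second, for $d$-dimensional exponential families and fixed $T_0$, the remainder $o(A)$ is replaced by a non-asymptotic bound with leading term of order $AS^{-2/d}$ (Theorem~\ref{thm:upper}). The key contribution is a matching lower bound over all finite-state protocols (Theorem~\ref{thm:lower}). It shows that learning does not change the order, because the bits that a sensor saves by knowing the parameter must be spent on remembering it.

Several of our tools are classical. The sensor is a sigma-delta modulator \cite{Inose62}, a device that \cite{Wang07} applied across sensors for distributed detection, and its register is companded as in \cite{Bennett48}. The error bound uses the method of mixtures \cite{Robbins70}. The lower bound combines the rectangle property of communication complexity \cite{KN97} with the Gaussian maximum-entropy inequality \cite{Cover06}.

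Section II formulates the problem, and Section III gives the centralized benchmark and our conditions. Section IV presents the test and the main results, which Section V applies to three models. Section VI concludes, and the Appendix contains the proofs.

\section{Problem Statement}
Sensor $\ell\in\{1,\ldots,L\}$ observes $y_1^\ell,y_2^\ell,\ldots$ in a Polish space. Given a parameter $x$, all samples are independent and $y_t^\ell$ has law $P_x^\ell$. We test
\begin{align}
\mathcal{H}_0:\ x=\gamma\in\Gamma\qquad\text{against}\qquad\mathcal{H}_1:\ x=\theta\in\Theta.
\end{align}
The model of \cite{LLWL} is the case $P_x^1=\cdots=P_x^L$. Let $\mathcal{T}(\alpha,\beta)$ be the class of all tests, centralized ones included, whose stopping time $\T\ge1$ is almost surely finite and whose decision $\delta$ satisfies
\begin{align}
\sup_{\gamma\in\Gamma}\Prob_\gamma(\delta=1)\le\alpha=e^{-A},\qquad \sup_{\theta\in\Theta}\Prob_\theta(\delta=0)\le\beta=e^{-B}.
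\end{align}
A family of tests in $\mathcal{T}(\alpha,\beta)$ is \emph{asymptotically optimal} at $x$ if the ratio of $\E_x\T$ to its infimum over $\mathcal{T}(\alpha,\beta)$ tends to one as $\alpha,\beta\to0$.

\begin{definition}
A \emph{sensor with $S$ states and $K$ letters} starts from a fixed state $s_0$. At time $t$, it draws a state $s_t\in\{1,\ldots,S\}$ and an output $u_t$ with $K$ possible values from a kernel $k_t(\,\cdot\mid s_{t-1},y_t)$, using private randomness. It is a \emph{periodic one-bit sensor with period $T_0$} if the kernel does not depend on $t$, and the sensor emits one bit at the multiples of $T_0$ and is otherwise silent.
\end{definition}

The fusion center sees the outputs and sends nothing back. Silence counts as a letter, so asynchronous one-bit communication has $K=3$. A general sensor has a free clock, while a periodic sensor must keep its counter among its $S$ states. As in \cite{Hellman70}, we count the information carried from one sample to the next and do not restrict the computation within a step.

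\section{Centralized Benchmark and Conditions}
Define
\begin{align}
D(x\|x')\triangleq\sum_{\ell=1}^L D(P_x^\ell\|P_{x'}^\ell),\qquad D_\theta\triangleq\inf_{\gamma\in\Gamma}D(\theta\|\gamma),\qquad D_\gamma\triangleq\inf_{\theta\in\Theta}D(\gamma\|\theta).
\end{align}
We use the following form of Wald's bound, which is the log-sum inequality applied to an event and its complement.

\begin{proposition}[{\cite{Wald47}}]\label{prop:wald}
Let $Z_t$ be the log-likelihood ratio of $\Prob_\theta$ to $\Prob_\gamma$ on a filtration $\mathcal{G}_t$, and let $\tau$ be a stopping time that is finite under both laws. If $E\in\mathcal{G}_\tau$ and $\Prob_\gamma(E)\le e^{-A}$, then $\E_\theta Z_\tau\ge A\,\Prob_\theta(E)-\log2$. In particular, every test in $\mathcal{T}(\alpha,\beta)$ satisfies
\begin{align}\label{wald}
D_\theta\,\E_\theta\T\ge(1-\beta)A-\log2,\qquad D_\gamma\,\E_\gamma\T\ge(1-\alpha)B-\log 2.
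\end{align}
\end{proposition}

Each of our results uses some of the following conditions. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.
\begin{itemize}
\item[(W)] As sets of $L$-tuples of laws, $\Gamma$ and $\Theta$ are disjoint and weakly compact.
\item[(E)] We have $x=(x^1,\ldots,x^L)\in\mathbb{R}^{Ld}$ and
\[
dP_x^\ell(y)=\exp\{\ip{x^\ell}{\phi^\ell(y)}-\psi^\ell(x^\ell)\}\,d\nu^\ell(y),\qquad \phi^\ell(y)\in\mathbb{R}^d .
\]
With $\psi(x)\triangleq\sum_\ell\psi^\ell(x^\ell)$, the sets $\Gamma,\Theta$ are compact subsets of the interior of $\{\psi<\infty\}$, and $D(\theta\|\gamma)>0$ on $\Theta\times\Gamma$.
\item[(Q)] There is $c_0>0$ such that, for every $\theta\in\Theta$, some $\gamma_\theta\in\Gamma$ satisfies $D(\theta\|\gamma)\ge D_\theta+c_0|\gamma-\gamma_\theta|^2$ for all $\gamma\in\Gamma$.
\item[(N)] For some $m$, the law of $\sum_{t=1}^m\phi^1(y^1_t)$ is not singular with respect to Lebesgue measure on $\mathbb{R}^d$. Moreover, the set
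\[
\mathcal{V}\triangleq\{\lambda(\theta^1-\gamma^1):\ \lambda\in[0,1],\ \theta\in\Theta,\ \gamma\in\Gamma,\ D(\theta\|\gamma)=D_\theta\}
\]
has positive Lebesgue measure.
\end{itemize}

The assumptions of \cite{LLWL} imply (W). Indeed, their families are separated and their densities are continuous in a parameter that ranges over a compact set, so Scheff\'e's lemma gives compactness in total variation. Under (E), continuity shows that $D_\theta$ and $D_\gamma$ are bounded away from zero and infinity. Condition (Q) holds if the families are minimal and $\Gamma$ is convex, since $\gamma\mapsto D(\theta\|\gamma)$ is then strongly convex on $\Gamma$. Condition (N), used only for the lower bound, says that the data have a continuous component and that all $d$ dimensions matter. Some such condition is needed, because a memoryless sensor can forward binary samples without loss.

Under (E), the centralized GSPRT depends on the data only through the sums $\sum_{j\le t}\phi^\ell(y_j^\ell)$. Our decentralized test reconstructs these sums approximately. From now on, $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the model, that is, on $L$, the families, $\Gamma$ and $\Theta$.

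\section{Decentralized Sequential Composite Hypothesis Test with Finite Memory}
\subsection{Decentralized GSPRT based on Sigma-Delta Modulation}
\subsubsection{The SD-GSPRT}
Assume (E). By compactness, we can fix $\kappa\in(0,1]$ such that $\E_x\exp(2\kappa\|\phi^\ell(y_1^\ell)\|)\le C$ for all $\ell$ and all $x\in\Gamma\cup\Theta$. The design parameters are the period $T_0$ and a precision $\eps\in(0,1)$. Put $n\triangleq dT_0$ and $\Delta\triangleq bn$, where $b\ge1$ is a constant of the model chosen in Lemma~\ref{lem:super}.

Each sensor has a register $z\in\mathcal{X}^d$. To define the grid $\mathcal{X}$, let
\begin{align}
w(a)\triangleq\eps\exp\{\kappa(|a|-2\Delta)^+/2\},\qquad g_0\triangleq0,\qquad g_{j+1}\triangleq g_j+w(g_j).
\end{align}
Let $j^*$ be the first index with $w(g_{j^*})\ge1$, and set $R\triangleq g_{j^*}$ and $\mathcal{X}\triangleq\{\pm g_j:0\le j\le j^*\}$. To \emph{round} $a\in[-R,R]$ means to replace it at random by one of its two neighbors in $\mathcal{X}$, with mean $a$. Grid points are left unchanged. The rounding error is at most $\min\{1,w(a)\}$ in absolute value.

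The sensors run Algorithm 1, with $\operatorname{sign}(0)=1$. Only $z$ and $t\bmod n$ are carried to the next step, so each is a periodic one-bit sensor with $n|\mathcal{X}|^d$ states.

\begin{algorithm}
\caption{Sigma-Delta Modulation at Sensor $\ell$}
\begin{algorithmic}[1]
\STATE $z\leftarrow0$
\FOR{$t=1,2,\ldots$}
\STATE If $t\equiv iT_0\pmod n$ with $i\in\{1,\ldots,d\}$, send $u=\operatorname{sign}(z_i)$ and set $z_i\leftarrow z_i-\Delta u$
\STATE If $\|z+\phi^\ell(y_t^\ell)\|\le R$, set $z\leftarrow z+\phi^\ell(y_t^\ell)$; otherwise discard the sample
\STATE Round every coordinate of $z$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The fusion center forms $U_t\in\mathbb{R}^{Ld}$, whose $(\ell,i)$ entry is $\Delta$ times the sum of the bits that sensor $\ell$ has sent for coordinate $i$ up to time $t$. It computes
\begin{align}
\Lambda_t(x)\triangleq\ip{x}{U_t}-t\psi(x),\qquad \widetilde V_t\triangleq\max_{\theta\in\Theta}\Lambda_t(\theta)-\max_{\gamma\in\Gamma}\Lambda_t(\gamma),
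\end{align}
and stops at
\begin{align}\label{stop}
\T\triangleq\inf\{t\ge1:\widetilde V_t\notin(-B-\rho_t,\,A+\rho_t)\},\qquad \rho_t\triangleq C_2(\eps^2t+R+\log t).
\end{align}
It decides $\mathcal{H}_1$ at the upper boundary and $\mathcal{H}_0$ at the lower one. The constant $C_2$ depends only on the model and is chosen in Appendix A. We call this test the SD-GSPRT.

\subsubsection{A Closer Look at the Register}
The definition of $j^*$ gives
\begin{align}\label{range}
2\Delta<R\le2\Delta+\frac2\kappa\log\frac1\eps+1.
\end{align}
Every gap of the grid is shorter than one, so $w\le e^{\kappa/2}w(g_j)$ on $[g_j,g_{j+1}]$. The integral of $1/w$ over each gap is therefore at least $e^{-\kappa/2}$, and
\begin{align}\label{count}
j^*\le e^{\kappa/2}\int_0^\infty\frac{da}{w(a)}=e^{\kappa/2}\,\frac{2\Delta+2/\kappa}{\eps},\qquad n|\mathcal{X}|^d\le \frac{C\,T_0^{d+1}}{\eps^d}.
\end{align}
A uniform grid on the same range would cost an extra factor of order $\log^d(1/\eps)$ at fixed $T_0$.

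The part of the sum that a bit fails to convey stays in the register, so the error of the one-bit quantizer does not accumulate. Only rounding errors and discarded samples do, and they cost $O(\eps^2)$ in divergence per step. Thus the suboptimality of uniform sampling found in \cite{LLWL} can be removed, without changing the transmission times, by keeping the residual.

\subsection{Performance Analysis}
We begin with a non-asymptotic bound for the SD-GSPRT.

\begin{theorem}\label{thm:upper}
Assume (E). There are constants $C_0$ and $C$ with the following property. For all $A,B\ge1$, $T_0\ge1$ and $S\ge C_0T_0^{d+1}$, the precision $\eps$ can be chosen so that the SD-GSPRT uses at most $S$ states per sensor, belongs to $\mathcal{T}(\alpha,\beta)$, and satisfies
\begin{align}
D_\theta\,\E_\theta\T&\le A+C\Big\{A\big(T_0^{d+1}/S\big)^{2/d}+T_0+\log S+\sqrt A\Big\},\qquad\theta\in\Theta,\label{up1}\\
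D_\gamma\,\E_\gamma\T&\le B+C\Big\{B\big(T_0^{d+1}/S\big)^{2/d}+T_0+\log S+\sqrt B\Big\},\qquad\gamma\in\Gamma.\label{up0}
\end{align}
Under (Q), $\sqrt A$ may be replaced by $\log A$. Under (Q) with the hypotheses exchanged, $\sqrt B$ may be replaced by $\log B$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The next theorem shows that no protocol has a better dependence on $S$, even if it transmits at every step.

\begin{theorem}\label{thm:lower}
Assume (E) and (N), and let $A\ge6$, $\beta\le1/2$ and $S\ge1$. Every test in $\mathcal{T}(\alpha,\beta)$ whose first sensor has $S$ states and $K$ letters satisfies
\begin{align}\label{low}
\sup_{\theta\in\Theta}D_\theta\,\E_\theta\T\ge(1-\beta)A+cAS^{-2/d}-C,
\end{align}
where $c$ and $C$ depend only on the model and $K$. This holds even if all other sensors forward their samples exactly.
\end{theorem}
\begin{proof}
See Appendix B.
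\end{proof}

The supremum in \eqref{low} is needed, since a sensor can be tuned to a single value of $\theta$. Together, the two theorems determine the memory requirement to within a constant number of bits.

\begin{corollary}\label{cor}
Assume (E), (Q) and (N), fix $T_0$, and let $\alpha=\beta=e^{-A}$ with $A\ge6$. Define
\[
\mathcal{E}(A,S)\triangleq\inf\,\sup_{\theta\in\Theta}\big\{\E_\theta\T-A/D_\theta\big\},
\]
where the infimum runs over the tests in $\mathcal{T}(\alpha,\beta)$ with $S$-state sensors. The sensors may be either arbitrary with $K=3$, or periodic one-bit sensors with period $T_0$. In both cases, for $S\ge C_0T_0^{d+1}$,
\begin{align}\label{law}
cAS^{-2/d}-C\le\mathcal{E}(A,S)\le C\big(AS^{-2/d}+\log A\big),
\end{align}
with constants that may depend on $T_0$. Consequently, there is $C'$ such that, for $C'\log A\le\eta\le A$, the smallest $S$ with $\mathcal{E}(A,S)\le\eta$ satisfies
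\begin{align}\label{bits}
\log_2S=\frac d2\log_2\frac A\eta+O(1).
\end{align}
Without (Q), the same statements hold with $\sqrt A$ in place of $\log A$.
\end{corollary}
\begin{proof}
Since $\beta A\le1$ and $c\le D_\theta\le C$, Theorem~\ref{thm:lower} gives the lower bound for every $S\ge1$. For the upper bound, apply Theorem~\ref{thm:upper} with $S'=\min\{S,\lceil C_0T_0^{d+1}A^{d/2}\rceil\}$ states, for which $\log S'\le C\log A$ and $A(S')^{-2/d}\le AS^{-2/d}+C$. Solving the two bounds for $S$ gives \eqref{bits}.
\end{proof}

In the setting of \eqref{law}, the bound \eqref{wald} and Theorem~\ref{thm:upper} place the centralized optimum within $O(\log A)$ of $A/D_\theta$. Hence $\mathcal{E}(A,S)$ also measures the excess over the best centralized test, up to that accuracy. In particular, $\frac d2\log_2A+O(1)$ bits of memory reduce the remainder from $o(A)$ to $O(\log A)$.

Finally, first-order optimality needs no parametric structure.

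\begin{theorem}\label{thm:general}
Assume only (W). Consider any sequence of values $(\alpha,\beta,T_0,S)$ along which
\[
\alpha,\beta\to0,\qquad \frac{T_0}{\min\{A,B\}}\to0,\qquad \frac{\log S}{\log(2T_0)}\to\infty .
\]
Then there are tests in $\mathcal{T}(\alpha,\beta)$, with periodic one-bit sensors of period $T_0$ and at most $S$ states, such that
\begin{align}
\frac{\E_\theta\T}{A}\to\frac1{D_\theta}\quad\text{for all }\theta\in\Theta,\qquad \frac{\E_\gamma\T}{B}\to\frac1{D_\gamma}\quad\text{for all }\gamma\in\Gamma,
\end{align}
where $1/\infty=0$. These tests are asymptotically optimal at every $x$ with $D_x<\infty$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

In \cite[Theorems 1--2 and Corollary 1]{LLWL}, the mean time between messages tends to infinity and is $o(\min\{A,B\})$. Theorem~\ref{thm:general} covers this whole range, as well as bounded periods, under weaker assumptions. It also covers problems that local decisions cannot solve. For example, take two Gaussian sensors with mean vectors $\Gamma=\{(1,0),(0,1)\}$ and $\Theta=\{(1,1)\}$. Each local generalized log-likelihood ratio is nonpositive, so a local GSPRT never reports $\mathcal{H}_1$.

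\section{Examples}
In this section the sensors are identically distributed, and $T_0$ is fixed. Orders of the excess are stated up to the additive $O(\log A)$ in \eqref{law}.

\subsection{Gaussian Mean Shift}
Let the samples be $\mathcal{N}(0,1)$ under $\mathcal{H}_0$ and $\mathcal{N}(\theta,1)$ with $0<\theta_0\le\theta\le\theta_1$ under $\mathcal{H}_1$, as in the first example of \cite{LLWL}. Conditions (E), (Q) and (N) hold with $d=1$, so the optimal excess is of order $A/S^2$. The order is the same when $\theta_0=\theta_1$, so an unknown amplitude costs only $O(1)$ bits.

An unknown direction costs more. Consider $\mathcal{N}(0,I_d)$ against $\mathcal{N}(\theta,I_d)$ with $|\theta|=1$. Here $\mathcal{V}$ is the unit ball, and the excess is of order $AS^{-2/d}$. For $d=2$, this says that an unknown carrier phase doubles the leading term of \eqref{bits}.

\subsection{Spectrum Sensing}
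In the second example of \cite{LLWL}, the samples are centered Gaussian, and the variance lies in one of two disjoint compact subintervals of $(0,\infty)$. Here $\phi(y)=y^2$ has a density, and both hypotheses are intervals in the natural parameter. All conditions hold with $d=1$, also after exchanging the hypotheses. The optimal excess is of order $A/S^2$ both with and without the primary user, and one test attains both orders.

\subsection{A Nonparametric Alternative}
Test the uniform law on $[0,1]$ against all densities $f$ such that $\log f$ is $1$-Lipschitz and $\int yf(y)\,dy\ge0.51$. Condition (W) follows from the Arzel\`a--Ascoli theorem, so Theorem~\ref{thm:general} applies. For each $d$, the alternative contains the densities proportional to $\exp(\sum_{i\le d}\theta_iy^i)$ with $\theta$ in a small closed ball around $(1/2,0,\ldots,0)$. This subproblem has the same values of $D_\theta$. It satisfies (N) with $m=d$, because the Jacobian of the first $d$ power sums is a multiple of the Vandermonde determinant. By Theorem~\ref{thm:lower}, the worst-case relative loss as $\alpha,\beta\to0$ is at least $c_dS^{-2/d}$ for every $d$. Thus (W) alone cannot yield a rate that is polynomial in $S$.

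\section{Conclusions}
We have shown that periodic one-bit sensors with slowly growing finite memory are asymptotically optimal for all disjoint weakly compact hypotheses. For nondegenerate problems in $d$-dimensional exponential families, the cost of having $S$ states is of order $AS^{-2/d}$, and a sigma-delta modulator attains it. Our bounds match for each fixed communication period. They do not determine the best dependence on a growing period, the sharp rate outside exponential families, or whether deterministic sensors can do equally well.

\section*{Appendix}
Throughout, $\mathcal{F}_t$ is generated by all samples and all randomization up to time $t$.

\subsection{Proof of Theorem 1}
The two lemmas below concern a single sensor, whose index we omit. Write $\phi_t=\phi(y_t)$. Let $z_t'$ and $z_t$ be the register after lines 3 and 5 of Algorithm 1, and note that $z'_t$ is $\mathcal{F}_{t-1}$-measurable. Since $R>\Delta$, we have $\|z_t'\|\le R$, so the rounding is well defined. Let $O_t$ be the event that the sample is discarded, and let $e_t$ be the rounding error. Then $\|e_t\|\le1$, $\E[e_t\mid\mathcal{F}_{t-1},y_t]=0$, and
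\begin{align}\label{account}
\widetilde\phi_t\triangleq z_t-z_t'=\phi_t\one_{O_t^c}+e_t,\qquad U_t=\sum_{j\le t}\widetilde\phi_j-z_t .
\end{align}
Let $r_{t,i}\triangleq(t-iT_0)\bmod n\in\{0,\ldots,n-1\}$, and define
\[
\Psi_t\triangleq\sum_{i=1}^de^{\kappa(|z_{t,i}|-br_{t,i}-\Delta)},\qquad G_t\triangleq1+e^{-\kappa b}\Psi_{t-1},\qquad \xi_t\triangleq e^{\kappa(\|\phi_t\|+1)}.
\]
Here $\Psi_0\le d$, and $G_t$ is $\mathcal{F}_{t-1}$-measurable.

\begin{lemma}\label{lem:path}
We have $\Psi_t\le\xi_tG_t$, $\ \one_{O_t}\le\eps^2\xi_tG_t$ and $\|e_t\|^2\le\eps^2\xi_tG_t$.
\end{lemma}
\begin{proof}
We first show that
\begin{align}\label{drain}
\sum_{i=1}^de^{\kappa(|z'_{t,i}|-br_{t,i}-\Delta)}\le G_t .
\end{align}
If no bit is sent for coordinate $i$, then $z'_{t,i}=z_{t-1,i}$ and $r_{t,i}=r_{t-1,i}+1$. The $i$th term of \eqref{drain} is then $e^{-\kappa b}$ times the $i$th term of $\Psi_{t-1}$. A bit is sent for at most one coordinate, and for that coordinate $r_{t-1,i}=n-1$ and $r_{t,i}=0$. If $|z_{t-1,i}|\ge\Delta$, then $|z'_{t,i}|=|z_{t-1,i}|-bn$, and the factor is again $e^{-\kappa b}$. Otherwise $|z'_{t,i}|\le\Delta$, and the term is at most one. This proves \eqref{drain}.

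The first claim follows because $|z_{t,i}|\le|z'_{t,i}|+\|\phi_t\|+1$. Since $br_{t,i}\le\Delta$ and $\xi_tG_t\ge1$, inequality \eqref{drain} also gives
\[
w(a)^2=\eps^2\max\{1,e^{\kappa(|a|-2\Delta)}\}\le\eps^2\xi_tG_t\qquad\text{whenever }|a|\le|z'_{t,i}|+\|\phi_t\|\text{ for some }i.
\]
On $O_t$, some such $a$ has $|a|>R$ and hence $w(a)\ge1$, which proves the second claim. Every number that is rounded is such an $a$, which proves the third.
\end{proof}

\begin{lemma}\label{lem:super}
There are constants $b$ and $C_1$, depending only on the model, such that for all $x,x'\in\Gamma\cup\Theta$,
\begin{align}\label{onestep}
\E_x\Big[e^{\ip{x'-x}{\widetilde\phi_t}-\psi(x')+\psi(x)}(1+\eps^2\Psi_t)\,\Big|\,\mathcal{F}_{t-1}\Big]\le e^{C_1\eps^2}(1+\eps^2\Psi_{t-1}).
\end{align}
Moreover, every bounded stopping time $\tau\ge1$ satisfies
\begin{align}\label{discard}
\E_x\sum_{t\le\tau}\|\phi_t\|\one_{O_t}\le C\eps^2\,\E_x\tau .
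\end{align}
\end{lemma}
\begin{proof}
Until $b$ is chosen, no constant depends on it. Given $\mathcal{F}_{t-1}$ and $y_t$, the variable $a=\ip{x'-x}{e_t}$ is bounded and has mean zero. The inequality $e^a\le1+a+Ca^2$ and Lemma~\ref{lem:path} give
\[
\E\big[e^{a}(1+\eps^2\Psi_t)\mid\mathcal{F}_{t-1},y_t\big]\le1+C\eps^2\xi_tG_t\le\one_{O_t^c}+(C+1)\eps^2\xi_tG_t .
\]
On $O_t^c$, the remaining factor in \eqref{onestep} is $(dP_{x'}/dP_x)(y_t)$. On $O_t$, it is $e^{\psi(x)-\psi(x')}\le C$. The left side of \eqref{onestep} is therefore at most
\[
1+C\eps^2G_t\,(\E_{x'}\xi_t+\E_x\xi_t)\le1+C_1\eps^2G_t,
\]
where we also take $C_1\ge\sup_x\E_x\xi_t$. Choose $b\ge1$ with $C_1e^{-\kappa b}\le1/2$. Then $1+C_1\eps^2G_t\le1+C_1\eps^2+\eps^2\Psi_{t-1}$, which implies \eqref{onestep}.

The same choice and Lemma~\ref{lem:path} give $\E_x[G_{t+1}\mid\mathcal{F}_{t-1}]\le1+G_t/2$. Since $\{\tau\ge t\}\in\mathcal{F}_{t-1}$,
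\[
\E_x\sum_{t\le\tau}G_t\le G_1+\E_x\sum_{t\le\tau}G_{t+1}\le1+d+\E_x\tau+\frac12\E_x\sum_{t\le\tau}G_t .
\]
The sums are bounded, so $\E_x\sum_{t\le\tau}G_t\le C\,\E_x\tau$. Now \eqref{discard} follows from $\one_{O_t}\le\eps^2\xi_tG_t$ and $\E_x[\|\phi_t\|\xi_t]\le C$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
From here on, vectors are stacked over the sensors. By symmetry, it suffices to bound the type-I error probability and $\E_\theta\T$.

\emph{Error probability.} Fix $\gamma\in\Gamma$. By \eqref{onestep} and the independence of the sensors,
\[
M_t(\theta)\triangleq\exp\Big\{\Big\langle\theta-\gamma,\sum_{j\le t}\widetilde\phi_j\Big\rangle-t\big(\psi(\theta)-\psi(\gamma)\big)-LC_1\eps^2t\Big\}\prod_{\ell=1}^L\frac{1+\eps^2\Psi_t^\ell}{1+d}
\]
is a positive $\Prob_\gamma$-supermartingale with $M_0(\theta)\le1$. By \eqref{account} and $\|z_t\|\le R$,
\[
\log M_t(\theta)\ge\Lambda_t(\theta)-\Lambda_t(\gamma)-C(R+\eps^2t).
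\]
For each $j\ge0$, choose a $2^{-j}$-net in $\Theta$ with at most $C2^{jLd}$ points, and spread mass $2^{-j-1}$ uniformly over it. Call the resulting probability measure $\pi$, and set $M_t\triangleq\int M_t(\theta)\,\pi(d\theta)$. Since $\|U_t\|\le\Delta t/T_0=bdt$, the function $\Lambda_t$ is $Ct$-Lipschitz on $\Theta$. Within distance $1/t$ of its maximizer, $\pi$ has an atom of mass at least $c\,t^{-Ld-1}$. Hence, for a sufficiently large $C_2$,
\[
\log M_t\ge\widetilde V_t-C_2(\eps^2t+R+\log t)=\widetilde V_t-\rho_t,\qquad t\ge1.
\]
The maximal inequality for positive supermartingales gives $\Prob_\gamma(\delta=1)\le\Prob_\gamma(\sup_tM_t\ge e^A)\le\alpha$.

\emph{Expected sample size.} Fix $\theta$ and an integer $N\ge1$, and put $\tau=\min\{\T,N\}$ and $\bar\tau=\E_\theta\tau$. The test has not stopped at time $\tau-1$, and $|\widetilde V_t-\widetilde V_{t-1}|\le C\Delta\le CR$. With $\widetilde V_0=0$, this gives
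\begin{align}\label{above}
\widetilde V_\tau\le A+C(\eps^2\tau+R+\log\tau).
\end{align}
Let $\bar\phi=\E_\theta\phi_1$ and $X_t=\sum_{j\le t}(\phi_j-\bar\phi+e_j)$. This is a martingale whose increments have conditional second moments at most $C$. We have
\[
\Lambda_t(\theta)-\Lambda_t(\gamma)=tD(\theta\|\gamma)+\ip{\theta-\gamma}{U_t-t\bar\phi}.
\]
By \eqref{account}, $U_t-t\bar\phi$ differs from $X_t$ only by the register and the discarded samples. Thus \eqref{discard}, \eqref{above} and Jensen's inequality yield
\begin{align}\label{master}
\E_\theta\min_{\gamma\in\Gamma}\big\{\tau D(\theta\|\gamma)+\ip{\theta-\gamma}{X_\tau}\big\}\le A+C(\eps^2\bar\tau+R+\log\bar\tau).
\end{align}
Since $\E_\theta|X_\tau|^2\le C\bar\tau$, the left side is at least $D_\theta\bar\tau-C\sqrt{\bar\tau}$. As $D_\theta\ge c$, there is a constant $\eps_0<1$ such that $\eps\le\eps_0$ implies $\bar\tau\le C(A+R)$. Substituting this bound back gives
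\begin{align}\label{final}
D_\theta\bar\tau\le A+C(\eps^2A+R+\sqrt A).
\end{align}

Under (Q), completing the square shows that the minimum in \eqref{master} is at least
\[
\tau D_\theta+\ip{\theta-\gamma_\theta}{X_\tau}-\frac{|X_\tau|^2}{4c_0\tau}.
\]
The middle term has mean zero. Summation by parts gives $|X_\tau|^2/\tau\le\sum_{t\le\tau}(|X_t|^2-|X_{t-1}|^2)/t$, and the mean of this sum is at most $C\,\E_\theta\sum_{t\le\tau}1/t\le C(1+\log\bar\tau)$. Hence \eqref{final} holds with $\log A$ in place of $\sqrt A$.

Let $N\to\infty$, and choose $\eps=\eps_0(C_0T_0^{d+1}/S)^{1/d}\le\eps_0$. By \eqref{count}, at most $S$ states are used if $C_0$ is large enough. By \eqref{range}, $R\le C(T_0+\log S)$. This proves \eqref{up1}.
\end{proof}

\subsection{Proof of Theorem 2}
We may assume that $m=1$ in (N). Indeed, blocks of $m$ samples form exponential families with the same natural parameters and the same set $\mathcal{V}$. On blocks, the first sensor has $S$ states and $K^m$ letters, and rounding $\T$ up to a multiple of $m$ changes only the constant $C$ in \eqref{low}. We may also assume that $\E_\theta\T<\infty$ for all $\theta$. Below, $y_t$, $\phi_t$, $s_t$ and $u_t$ refer to the first sensor.

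\emph{Step 1: The information lost at each step.} Fix $\theta$ and a $\gamma$ with $D(\theta\|\gamma)=D_\theta$. Put $k_{t,x}(\cdot\mid s)\triangleq\int k_t(\cdot\mid s,y)\,dP_x^1(y)$ and
\[
W_t\triangleq\log\frac{dP^1_\theta}{dP^1_\gamma}(y_t)-\log\frac{k_{t,\theta}(s_t,u_t\mid s_{t-1})}{k_{t,\gamma}(s_t,u_t\mid s_{t-1})}.
\]
Let $\mathcal{G}_t$ be generated by the states and outputs of the first sensor, the samples of the others, and all randomization outside the first sensor, up to time $t$. The test is adapted to $\mathcal{G}_t$. The log-likelihood ratio on $\mathcal{G}_t$ equals that of all the samples minus $\sum_{j\le t}W_j$. Its increments have bounded conditional absolute means, so optional stopping applies at $\T$.

Summing over the values of $(s_t,u_t)$ gives $\E_\theta[e^{-W_t}\mid\mathcal{F}_{t-1}]=1$. Since $a+e^{-a}-1\ge\min\{a^2,1\}/3$ for all real $a$, we obtain
\[
\E_\theta[W_t\mid\mathcal{F}_{t-1}]\ge\tfrac13\E_\theta[Y_t\mid\mathcal{F}_{t-1}],\qquad Y_t\triangleq\min\{W_t^2,1\}.
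\]
Proposition~\ref{prop:wald} now gives
\begin{align}\label{loss}
D_\theta\,\E_\theta\T\ge(1-\beta)A-\log2+\frac13\sum_{t\ge1}\E_\theta[Y_t;\T\ge t].
\end{align}
Set $N\triangleq\lceil A/(8\max_\theta D_\theta)\rceil$. Applied at the fixed time $N-1$, Proposition~\ref{prop:wald} shows that $\Prob_\theta(\T<N,\delta=1)\le1/8+(\log2)/A\le1/4$. As $\beta\le1/2$,
\begin{align}\label{alive}
\Prob_\theta(\T\ge N)\ge1/4 .
\end{align}

\emph{Step 2: A prior and a splitting of the samples.} The triples $(\lambda,\theta,\gamma)$ in the definition of $\mathcal{V}$ form a compact set. Choosing the lexicographically smallest preimage gives Borel maps with $v=\lambda(v)(\theta^1(v)-\gamma^1(v))$ for $v\in\mathcal{V}$. Draw $v$ uniformly from $\mathcal{V}$, run the system under $\theta(v)$, and define $W_t$ using the pair $(\theta(v),\gamma(v))$. Write $\Prob$ for the joint law, and put $p_t\triangleq\Prob(\T\ge t)$ and $\bar p\triangleq\sum_{t\le N}p_t$. By \eqref{alive}, $\bar p\ge N/4$.

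Fix $\theta_*\in\Theta$. By (N), there is a bounded Borel set $F$ of positive probability such that $\phi^1$ has a bounded density under $\mu\triangleq P^1_{\theta_*}(\,\cdot\mid\phi^1\in F)$. On $\{\phi^1\in F\}$, the ratios $dP^1_\theta/dP^1_{\theta_*}$ are bounded below uniformly in $\theta$. Hence there is a constant $\omega\in(0,1)$ with $P^1_\theta\ge\omega\mu$ for all $\theta\in\Theta$.

We can therefore generate $y_t$ in two stages. First toss a coin $\chi_t$ with $\Prob(\chi_t=1)=\omega$, independently of $v$ and of the past. Then draw $y_t$ from $\mu$ if $\chi_t=1$, and from $(P^1_{\theta(v)}-\omega\mu)/(1-\omega)$ otherwise. Sampling continues after $\T$. Let $\E'_t$, $H'_t$, $h'_t$ and $I'_t$ denote expectation, entropy, differential entropy and mutual information conditional on $\chi_t=1$. Under this conditioning, $y_t$ is independent of $v$ and the past, whose joint law is unchanged.

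Finally, using an extra symbol $\dagger$, define
\[
\sigma_t\triangleq\begin{cases}s_t,&\T>t,\\ \dagger,&\T\le t,\end{cases}\qquad q_t\triangleq\begin{cases}(s_t,u_t),&\T\ge t,\\ \dagger,&\T<t,\end{cases}\qquad \mathcal{I}\triangleq\sum_{t=1}^NI'_t(v,\phi_t;\sigma_{t-1},q_t).
\]
Note that $q_t$ is generated from $(\sigma_{t-1},y_t)$ by a kernel that does not depend on $v$.

\emph{Step 3: Two bounds on $\mathcal{I}$.} The pair $(\sigma_{t-1},q_t)$ contains two states, so the trivial bound on each term of $\mathcal{I}$ is about $2\log S$. The first lemma removes the factor two. The second shows that a small loss forces $\mathcal{I}$ to be large. Both are proved below.

\begin{lemma}\label{lem:memory}
$\mathcal{I}\le\bar p\log(KS)+CN$.
\end{lemma}
\begin{lemma}\label{lem:volume}
With $\mathcal{L}\triangleq\sum_{t\le N}\E'_t[Y_t;\T\ge t]$, we have $\mathcal{I}\ge-\frac d2\,\bar p\log(C\mathcal{L}/\bar p)-CN$.
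\end{lemma}

Combining the lemmas and dividing by $\bar p\ge N/4$ gives $\frac d2\log(C\mathcal{L}/\bar p)\ge-\log(KS)-C$. Thus
\[
\sum_{t\le N}\E[Y_t;\T\ge t]\ge\omega\mathcal{L}\ge c\,\bar p\,(KS)^{-2/d}\ge cA(KS)^{-2/d}.
\]
Averaging \eqref{loss} over $v$ proves \eqref{low}.\hfill$\square$

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Let $J_t\triangleq I(v;\sigma_t)$, so that $J_0=0$. Given $\chi_t=1$, the statistic $\phi_t$ is independent of $(v,\sigma_{t-1})$, and $I'_t(v;q_t\mid\sigma_{t-1})=0$. The chain rule gives
\begin{align}
I'_t(v,\phi_t;\sigma_{t-1},q_t)&=J_{t-1}+I'_t(\phi_t;q_t\mid v,\sigma_{t-1})\le J_{t-1}+H'_t(q_t\mid v)\nonumber\\
&\le J_{t-1}+p_t\log(KS)+\log2-I'_t(v;q_t).\label{chain}
\end{align}
We next bound $I'_t(v;q_t)$ from below. The variable $\sigma_t$ is a function of $q_t$ and the indicator of $\{\T>t\}$, and $\chi_t$ is independent of $v$. Hence
\[
J_t-\log2\le I(v;q_t\mid\chi_t)=\omega I'_t(v;q_t)+(1-\omega)I(v;q_t\mid\chi_t=0).
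\]
Given $v$ and $\chi_t=0$, the variables $\sigma_{t-1}$ and $y_t$ are independent. By data processing,
\[
I(v;q_t\mid\chi_t=0)\le I(v;\sigma_{t-1},y_t\mid\chi_t=0)\le J_{t-1}+I(v;y_t\mid\chi_t=0).
\]
Furthermore,
\[
(1-\omega)I(v;y_t\mid\chi_t=0)\le I(v;y_t,\chi_t)\le I(v;y_t)+\log 2\le\max_{\theta,\theta'\in\Theta}D(\theta\|\theta')+\log2\le C.
\]
The last three displays give $I'_t(v;q_t)\ge J_{t-1}+(J_t-J_{t-1})/\omega-C$. Substituting into \eqref{chain},
\[
I'_t(v,\phi_t;\sigma_{t-1},q_t)\le p_t\log(KS)+C-(J_t-J_{t-1})/\omega .
\]
The last terms telescope over $t\le N$, and $J_N\ge0=J_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Condition on $\chi_t=1$ and on an event $Q=\{\sigma_{t-1}=s,\ q_t=q\}$ of positive conditional probability, with $s\ne\dagger$. The law of $(v,y_t)$ is then proportional to
\[
\Prob(dv,\ \sigma_{t-1}=s)\cdot k_t(q\mid s,y)\,\mu(dy).
\]
So $v$ and $\phi_t$ are conditionally independent, and both have densities. Let $\Sigma$ be the conditional second-moment matrix of $v$, and let $\Xi$ be the conditional covariance matrix of $\phi_t$. Both are positive definite.

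On $Q$, we have $W_t=\ip{\theta^1(v)-\gamma^1(v)}{\phi_t}-f(v)$ for some function $f$. Let $\widehat\phi$ be a copy of $\phi_t$ that is conditionally independent of $(v,\phi_t)$, and define $\widehat W$ and $\widehat Y$ from $(v,\widehat\phi)$ in the same way as $W_t$ and $Y_t$. Since $\lambda(v)\le1$ and the sets $\mathcal{V}$ and $F$ are bounded,
\[
2Y_t+2\widehat Y\ge\min\{(W_t-\widehat W)^2,1\}\ge\min\{\ip{v}{\phi_t-\widehat\phi}^2,1\}\ge c\,\ip{v}{\phi_t-\widehat\phi}^2 .
\]
Take expectations, and apply the inequality of arithmetic and geometric means to the eigenvalues of $\Sigma^{1/2}\Xi\Sigma^{1/2}$. This gives
\[
\E'_t[Y_t\mid Q]\ge c\operatorname{tr}(\Sigma\Xi)\ge c\,(\det\Sigma\det\Xi)^{1/d}.
\]
By the Gaussian maximum-entropy inequality,
\begin{align}\label{cell}
h'_t(v,\phi_t\mid Q)\le\frac12\log\big((2\pi e)^{2d}\det\Sigma\det\Xi\big)\le\frac d2\log\big(C\,\E'_t[Y_t\mid Q]\big).
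\end{align}
The only other value of $(\sigma_{t-1},q_t)$ is $(\dagger,\dagger)$. Given that value, the differential entropy of $(v,\phi_t)$ is at most $C$, because the support is bounded. Without conditioning on $(\sigma_{t-1},q_t)$, the density of $(v,\phi_t)$ is bounded, so $h'_t(v,\phi_t)\ge-C$.

Now write each term of $\mathcal{I}$ as $h'_t(v,\phi_t)-h'_t(v,\phi_t\mid\sigma_{t-1},q_t)$. The events $Q$ at time $t$ partition $\{\T\ge t\}$, so their probabilities sum to $\bar p$ over $t\le N$. Jensen's inequality, applied to \eqref{cell} over all pairs $(t,Q)$, gives the claim.
\end{proof}

\subsection{Proof of Theorem 3}
We reduce the problem to Theorem~\ref{thm:upper} by a randomized quantizer. On each sample space, choose continuous functions $f_1,f_2,\ldots$ with values in $[1/4,3/4]$ that separate points, and list each of them infinitely often. Given a sample $y$, draw independent bits $\zeta_j$ with success probabilities $f_j(y)$. Let $D^k(x\|x')$, $D^k_\theta$ and $D^k_\gamma$ be the divergences obtained when every sample is replaced by $(\zeta_1,\ldots,\zeta_k)$.

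By the strong law, the infinite bit sequence determines $(f_j(y))_j$ almost surely. It therefore determines $y$, since an injective Borel map between Polish spaces has a Borel inverse on its image. Divergences on increasing $\sigma$-fields increase to the divergence on the $\sigma$-field they generate \cite[Ch.~5]{Gray90}. Hence $D^k(x\|x')\uparrow D(x\|x')$.

The probability of each $k$-bit word is the integral of a bounded continuous function and is at least $4^{-k}$. Thus $D^k$ is weakly continuous in both arguments. For $a<D_\theta$, the open sets $\{\gamma:D^k(\theta\|\gamma)>a\}$ increase and cover the compact set $\Gamma$, so one of them equals $\Gamma$. It follows that $D^k_\theta\uparrow D_\theta$, and likewise $D^k_\gamma\uparrow D_\gamma$. The same argument on $\Theta\times\Gamma$ shows that $D^k>0$ on this set for all large $k$.

For such $k$, the words form multinomial families that satisfy (E) with $d=2^k-1$. A sensor can draw the word within its transition, at no cost in states. Apply Theorem~\ref{thm:upper} with $N_kT_0^{d+1}$ states, where $N_k$ is a sufficiently large integer. This gives a test in $\mathcal{T}(\alpha,\beta)$ and a constant $C^{(k)}$ such that, for all $\theta$ and $\gamma$,
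\[
D^k_\theta\,\E_\theta\T\le(1+1/k)A+C^{(k)}(T_0+\sqrt A),\qquad D^k_\gamma\,\E_\gamma\T\le(1+1/k)B+C^{(k)}(T_0+\sqrt B).
\]
For each fixed $k$, the assumptions eventually give $S\ge N_kT_0^{2^k}$ and make the two right sides at most $(1+2/k)A$ and $(1+2/k)B$. These requirements do not involve $\theta$ or $\gamma$. We may therefore let $k\to\infty$ slowly enough that they continue to hold. Then $\limsup\E_\theta\T/A\le1/D_\theta$ and $\limsup\E_\gamma\T/B\le1/D_\gamma$ for all $\theta$ and $\gamma$. The matching lower bounds, and with them asymptotic optimality, follow from \eqref{wald}.\hfill$\square$

\end{document}
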